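\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Fk}{\mathcal{F}_k}
\begin{document}

\title{A Short Proof of the Exact Probability Bound at Zero under Normal Moment Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a c.d.f.\ $F$ have the first $2k$ moments of the standard normal distribution.
Portnoy (2014) showed that the supremum of $|F(0)-1/2|$ is half of the Lindsay--Basak
bound at zero, and that it is attained when $k$ is even but not when $k$ is odd.
This note gives a short, self-contained proof. The upper bound comes from dividing a
polynomial by $x^2+s^2$ and integrating over $s$. A single tridiagonal matrix supplies
both the maximizer for even $k$ and a maximizing family for odd $k$. Neither symmetry
nor discreteness of $F$ is assumed.
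\end{abstract}

Lindsay and Basak (2000) bounded the distance between two c.d.f.'s with common moments.
Portnoy (2014, Theorems 3 and 4; see also Portnoy, 2015) found the exact worst case at
the point zero when one of the two is normal. His argument inverts Vandermonde and Hankel
matrices, differentiates with respect to the mass points, and relies on Lindsay and Basak
for the upper bound. His two results are Theorems \ref{even} and \ref{odd} below; only
the proof is offered as new.

The shortest earlier route known to me goes through the Chebyshev--Markov--Stieltjes
inequalities (Szeg\H{o}, 1975, Section 3.41; Karlin and Studden, 1966; reviewed by Gilboa
and Peled, 2014). There one first develops Gaussian quadrature. One then either
interpolates a step function at the nodes and counts zeros by Rolle's theorem, or counts
the sign changes of a difference of c.d.f.'s. The proof here omits these steps, and
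quadrature enters only to give the maximizer its usual name. The saving depends on the
symmetry of the normal distribution about zero, and no claim is made about other points.

Both devices used below have precedents. Distributions were obtained from tridiagonal
matrices by Golub and Welsch (1969), and Laurie (1996) altered the last off-diagonal
entry. Van den Eshof et al.\ (2002) used the integral \eqref{sign} to bound the error of
Lanczos approximations to the matrix sign function by a residual polynomial, through
the same mechanism as in Lemma \ref{upper}. Related majorants of the sign function by
entire functions are due to Holt and Vaaler (1996).

\bigskip

Let $Z\sim\mathcal N(0,1)$ and $k\ge1$. Write $\Fk$ for the set of all c.d.f.'s whose
moments of orders $1,\dots,2k$ exist and equal those of $Z$, so that $k$ counts the even
moments matched. Put
\[
\Delta(F)=|F(0)-1/2| .
\]
Let $h_j=He_j/\sqrt{j!}$ be the normalized Hermite polynomials (Szeg\H{o}, 1975,
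Section 5.5). They are orthonormal for the distribution of $Z$ and satisfy
\begin{equation}\label{rec}
x\,h_j(x)=\sqrt{j}\,h_{j-1}(x)+\sqrt{j+1}\,h_{j+1}(x),\qquad h_{-1}=0,\quad h_0=1 .
\end{equation}
Each $h_j$ has degree $j$ and the parity of $j$, and its coefficients of
$x^j,x^{j-2},\dots$ are non-zero and alternate in sign. Define
\begin{equation}\label{wL}
w_k=\Big(\sum_{j=0}^k h_j(0)^2\Big)^{-1},\qquad
L(x)=w_k\sum_{j=0}^k h_j(0)\,h_j(x).
\end{equation}
By \eqref{rec}, $2j\,h_{2j}(0)^2=(2j-1)\,h_{2j-2}(0)^2$. Hence the first sum telescopes:
\begin{equation}\label{value}
\frac1{w_k}=(2m+1)\,h_{2m}(0)^2=\prod_{j=1}^m\frac{2j+1}{2j},\qquad m=\lfloor k/2\rfloor .
\end{equation}

The Lindsay--Basak bound at zero is the reciprocal of the upper left entry of $M^{-1}$,
where $M=(EZ^{i+j})_{0\le i,j\le k}$. It equals $w_k$. Indeed, if the rows of $C$ list the
coefficients of $h_0,\dots,h_k$, then $CMC'=I$, so $M^{-1}=C'C$ has upper left entry
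$\sum_j h_j(0)^2$. Using only $h_0,h_2,\dots,h_{2m}$ gives the same value for the Hankel
matrix $(EZ^{2i+2j})_{0\le i,j\le m}$ of even moments.

\bigskip

The first lemma constructs all the distributions that will be needed.

\begin{lemma}\label{lower}
For each $t\ge0$ there is a symmetric $G_t\in\Fk$ with at most $k+2$ mass points and
\begin{equation}\label{next}
\int h_{k+1}^2\,dG_t=\frac{t^2}{k+1}.
\end{equation}
Its mass $p_0(t)$ at zero satisfies $p_0(0)\ge w_k$ if $k$ is even, and
$p_0(t)\ge w_k\,t^2/(1+t^2)$ if $k$ is odd and $t>0$.
\end{lemma}

\begin{proof}
Let $J$ be the symmetric tridiagonal matrix of order $k+2$ with zero diagonal and
off-diagonal entries
\[
\sqrt1,\ \sqrt2,\ \dots,\ \sqrt k,\ t ,
\]
and let $e_0,\dots,e_{k+1}$ be the coordinate vectors. Give each eigenvalue of $J$ a mass
equal to the squared length of the projection of $e_0$ on its eigenspace. This defines a
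distribution $G_t$ with $\int f\,dG_t=e_0'f(J)e_0$. It is symmetric, because changing the
signs of the odd coordinates fixes $e_0$ and turns $J$ into $-J$.

Induction with \eqref{rec} gives
\[
h_j(J)e_0=e_j\quad(0\le j\le k),\qquad \sqrt{k+1}\,h_{k+1}(J)e_0=t\,e_{k+1}.
\]
The second equation yields \eqref{next}. The first shows that $h_0,\dots,h_k$ are
orthonormal for $G_t$, as they are for $Z$. Their pairwise products span the polynomials
of degree at most $2k$, so $G_t\in\Fk$.

Now take $v=(h_0(0),\dots,h_k(0),c)'$. By \eqref{rec} at $x=0$,
\[
Jv=\big(0,\dots,0,\ \sqrt k\,h_{k-1}(0)+tc,\ t\,h_k(0)\big)' .
\]
Whenever this vanishes, $p_0(t)\ge(e_0'v)^2/v'v=1/(w_k^{-1}+c^2)$. For even $k$ it
vanishes when $t=c=0$. For odd $k$ it vanishes when $c=-\sqrt k\,h_{k-1}(0)/t$, and then
$c^2=1/(w_kt^2)$ by \eqref{value}.
\end{proof}

\bigskip

The second lemma bounds every member of $\Fk$, so no reduction to symmetric or discrete
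distributions is required. With $\sgn 0=0$, it rests on the elementary integral
\begin{equation}\label{sign}
\sgn x=\frac2\pi\int_0^\infty\frac{x}{x^2+s^2}\,ds .
\end{equation}

\begin{lemma}\label{upper}
If $X$ has c.d.f.\ $F\in\Fk$, then $\Delta(F)\le w_k/2$. Equality implies that
$X\,L(X)=0$ almost surely.
\end{lemma}

\begin{proof}
The polynomial $L$ is even and has degree at most $k$. Also $L(0)=1$ and, by
orthonormality, $E\,L(X)^2=E\,L(Z)^2=w_k$. Each non-zero term $h_j(0)h_j(x)$ in
\eqref{wL} has a positive constant term and alternating coefficients. Thus, for $s>0$ and
$\mathrm i=\sqrt{-1}$, the number $L(\mathrm is)$ is real and at least $1$. It exceeds
$1$ if $k\ge2$.

Fix $s>0$. The second factor of
\[
\frac{x}{x^2+s^2}\left(1-\frac{L(x)^2}{L(\mathrm is)^2}\right)
\]
vanishes at $x=\pm\mathrm is$. The product is therefore an odd polynomial of degree less
than $2k$, and it has mean zero under $F$. Consequently
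\begin{equation}\label{key}
\left|E\,\frac{X}{X^2+s^2}\right|
=\frac1{L(\mathrm is)^2}\left|E\,\frac{X\,L(X)^2}{X^2+s^2}\right|
\le E\,\frac{|X|\,L(X)^2}{X^2+s^2}.
\end{equation}
Integrate over $s$. By \eqref{sign} and Fubini's theorem,
\begin{equation}\label{bias}
|E\sgn X|\le E\big[L(X)^2\,\mathbf 1_{\{X\ne0\}}\big]=w_k-P(X=0).
\end{equation}
Since $2F(0)-1=P(X=0)-E\sgn X$, the bound follows.

If $\Delta(F)=w_k/2$, then \eqref{bias} is an equality. For $k\ge2$ this forces
$XL(X)=0$ almost surely, since otherwise \eqref{key} is strict for every $s>0$. For $k=1$
we have $L=1$, and equality says that $X\ge0$ almost surely or $X\le0$ almost surely.
Then $EX=0$ gives $X=0$.
\end{proof}

\bigskip

The two optimality results now follow from the fact that $\Delta(G_t)=p_0(t)/2$, by
symmetry. Call the distribution that puts the Gauss--Hermite weights on the $n$ roots of
$He_n$ the \emph{$n$-point Gauss--Hermite distribution}. These weights are defined by
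matching the normal moments of orders $0,\dots,n-1$, which determine them because a
Vandermonde matrix with distinct nodes is non-singular. Portnoy's solution for even $k$,
with mass at zero and at $k$ non-zero Hermite roots, is the case $n=k+1$.

\begin{theorem}\label{even}
Let $k\ge2$ be even. The maximum of $\Delta$ over $\Fk$ is $w_k/2$, half of the
Lindsay--Basak bound at zero. It is attained by the $(k+1)$-point Gauss--Hermite
distribution, and by no other.
\end{theorem}

\begin{proof}
Lemma \ref{lower} gives $\Delta(G_0)\ge w_k/2$, and Lemma \ref{upper} shows that no member
of $\Fk$ exceeds $w_k/2$. By \eqref{next}, $G_0$ is concentrated on the roots of
$He_{k+1}$, so it is the $(k+1)$-point Gauss--Hermite distribution. By Lemma \ref{upper},
every maximizer is concentrated on the roots of $xL(x)$. There are at most $k+1$ of these,
so the moments determine the masses.
\end{proof}

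\begin{theorem}\label{odd}
Let $k\ge1$ be odd. The supremum of $\Delta$ over $\Fk$ is $w_{k-1}/2$, the maximal value
for $k-1$ even moments, and it is not attained. It is the limit of $\Delta(G_t)$ as
$t\to\infty$, and the largest mass point of the symmetric discrete distribution $G_t$
tends to infinity.
\end{theorem}

\begin{proof}
Here $h_k(0)=0$, so $w_k=w_{k-1}$ and $xL(x)$ is a non-zero polynomial of degree at most
$k$. (For $k=1$, the value $w_0/2=1/2$ is the maximum of $\Delta$ with no moment
restriction.) If $X$ has c.d.f.\ $F\in\Fk$, then
\[
E\,[XL(X)]^2=E\,[ZL(Z)]^2>0 ,
\]
so $\Delta(F)<w_k/2$ by Lemma \ref{upper}. On the other hand, Lemma \ref{lower} gives
\[
\Delta(G_t)\ge\frac{w_k}2\cdot\frac{t^2}{1+t^2}\longrightarrow\frac{w_k}2 .
\]
If $y_t$ is the largest mass point of $G_t$, then \eqref{next} gives
$\max_{|x|\le y_t}h_{k+1}(x)^2\ge t^2/(k+1)$. Hence $y_t\to\infty$.
\end{proof}

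\bigskip

For odd $k$ the distributions $G_t$ themselves converge weakly, as $t\to\infty$, to the
$k$-point Gauss--Hermite distribution. To see this, note that they have variance one and
so are tight. Any limit point is symmetric and has mass at least $w_{k-1}$ at zero. For
$k=1$ this identifies it. For $k\ge3$ it lies in $\mathcal F_{k-1}$, because the moments
of order $2k$ are bounded, and Theorem \ref{even} identifies it.

Since every $G_t$ is symmetric with finite support, both theorems remain true if the
moment of order $2k+1$ must also be matched, or if only symmetric or only discrete
distributions are admitted.

\end{document}
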